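# The Price of Precision in Every Direction: Tight Bounds for Truthfully Eliciting Vector Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a centre must overpay for a $d$-dimensional Gaussian estimate that has a required precision in every direction. The agents have private, linear, non-crossing costs, and their effort is hidden. We consider dominant-strategy mechanisms that deterministically select and pay one agent, and compare the worst-case expected payment with the second-price (Vickrey) payment. We give a strictly proper scoring rule that achieves the ratio $3/2+18/F$ in every dimension, where $F\ge 50$ is the largest fine in units of the Vickrey payment. We then prove that, as $d\to\infty$, no such mechanism improves on $3/2$ unless its fines are exponential in $d$. For small $\varepsilon$ and sufficiently large $d$, fines of $\exp(\Theta(d\,\varepsilon^{-1}\ln\varepsilon^{-1}))$ are necessary and sufficient for the ratio $1+\varepsilon$.

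## 1 INTRODUCTION

Forecasts are often bought for many quantities at once, such as the temperatures across a region or the loads on a network. The buyer may not know which averages or differences of these quantities will later matter, and so needs a guarantee on all of them. A selfish supplier, however, will put its effort wherever precision is cheap, and the buyer sees neither its costs nor its effort.

For a single quantity, Miller et al. [9] showed that a scaled proper scoring rule can induce effort when costs are known. Papakonstantinou, Rogers, Gerding and Jennings [12] handled unknown costs by scaling the rule with the second-lowest bid in an auction. Their winner, being cheaper than that bid, supplies unwanted precision, and the centre pays for it. If $c_1\le c_2$ are the two lowest unit costs, their best rule pays $1+\ln(c_2/c_1)$ times the Vickrey payment. They asked how far other rules could reduce this loss, and later compared a parametric family of rules [13].

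Related work uses squared-error payments to buy precision [2, 11] and runs auctions for data of fixed but private quality [7]. Closest to our setting, Wu [16] characterises when a cutoff on the error is an optimal contract for one agent, and allows a multidimensional state. In these models the quality of an estimate is a single number. When it is a matrix, the agent can move effort between directions, as in the multitask problem of Holmström and Milgrom [6], while the centre observes only one error vector.

We answer the question of [12] for this setting. With costs and mechanisms as described in the abstract, our contributions are as follows:

- We construct a bounded, strictly proper rule that pays at most $3/2+18/F$ times the Vickrey payment, for every dimension and every fine limit $F\ge50$. In effect, it asks the agent to forecast its own squared error.
- We construct a second rule that achieves the ratio $1+\ln(10\tau)/\tau$ with fine limit $e^{8\tau d}$, for every $\tau\ge13$.
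- We prove an asymptotic lower bound for all such mechanisms, whether or not they use an auction or cap their rewards. It shows that $3/2$ is optimal for subexponential fines. It also shows that, for small excess payments, the exponent in the second rule's fines has the optimal order.

Section 2 gives the model and section 3 the scoring rules. Section 4 presents the mechanism and its guarantees, section 5 proves the lower bound, and section 6 concludes.

## 2 THE VECTOR ELICITATION PROBLEM

We write $X\preceq Y$ if $Y-X$ is positive semidefinite, and $X\prec Y$ if it is positive definite. Throughout, $g$ is a standard Gaussian vector.

A centre needs an estimate of $x_0\in\mathbb R^d$ with precision matrix $\Theta\succeq\Theta_0\succ0$. This bounds the error variance of every linear function of $x_0$. There are $N\ge2$ risk-neutral agents. Agent $i$ can produce an estimate $x\sim\mathcal N(x_0,\Theta^{-1})$, for any $\Theta\succ0$, at cost $\operatorname{tr}(C_i\Theta)$, where $C_i\succ0$ is private. Such costs arise if a unit-noise measurement of $v^\top x_0$ costs $v^\top C_iv$. After a linear change of coordinates, we take $\Theta_0=I$.

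As in [12], an agent that observes $x$ believes that $x_0\sim\mathcal N(x,\Theta^{-1})$, and costs do not cross. Here this means that the list $(C_1,\dots,C_N)$ is totally ordered by $\preceq$.

A *mechanism* maps each ordered list of reported costs to one selected agent and a measurable payment function. That agent privately chooses $\Theta$, and reports $\hat x=x+\mu$ and $\hat\Theta$ for any $\mu$ and $\hat\Theta$ that it likes. Once $x_0$ is observed, it receives $P(z;\hat\Theta)$, where $z=\hat x-x_0$. The other agents receive nothing.

We call a mechanism *truthful* if, whenever an agent's cost and the others' reports form an ordered list, some plan of the following form maximises its expected utility and makes that utility nonnegative: report the true cost and, if selected, choose $\Theta\succeq I$ and report $(x,\Theta)$.

Let $\bar C$ be the second-lowest report. The *Vickrey payment* $b=\operatorname{tr}\bar C$ is what a second-price auction would pay if precision were observable. A mechanism has *fine limit* $F$ if every payment is at least $-Fb$. Its *ratio* is the supremum, over ordered lists, of the expected payment under truthful play divided by $b$.

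We write $\rho_d(F)$ for the infimum of the ratio over truthful mechanisms with fine limit $F$. None of our bounds depends on $N$.

## 3 A FAMILY OF STRICTLY PROPER SCORING RULES

Fix a matrix $A\succ0$ and a bounded Lipschitz function $\ell:\mathbb R\to[0,\infty)$ that is differentiable outside a finite set. For $z\sim\mathcal N(0,\Sigma)$, let
$$\Lambda(\Sigma)=\min_{m\in\mathbb R}\ \mathbb E\,\ell(z^\top Az-m),$$
and let $m(\Sigma)$ be a minimiser. The minimum exists for both functions $\ell$ used below, since one is periodic and the other equals its maximum outside a bounded interval. Comparing a squared error with its forecast is also the idea behind the univariate error-spread score [3].

To obtain strictness, we add a small multiple of the Gaussian kernel loss
$$R(z;\Sigma)=\tfrac12-\mathbb E\,e^{-|z-Z|^2/2}+\tfrac12\mathbb E\,e^{-|Z-Z'|^2/2},$$
where $Z,Z'\sim\mathcal N(0,\Sigma)$ are independent. This loss lies in $[0,1]$, and its expectation is uniquely minimised by reporting the true distribution [5, 14]. The minimum is $r(\Sigma)=\frac12-\frac12\det(I+2\Sigma)^{-1/2}$, whose gradient is positive definite.

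For $\eta>0$ and $\hat\Sigma=\hat\Theta^{-1}$, our rules are
$$P(z;\hat\Theta)=\beta-\ell\big(z^\top Az-m(\hat\Sigma)\big)-\eta R(z;\hat\Sigma).\tag{1}$$

**Lemma 1.** *Rule (1) is strictly proper for Gaussian estimates.*

*Proof.* It suffices to show that no misreport lowers the expectation of the $\ell$ term. Let $\Sigma$ be the true covariance, and let $\sigma_i$ be the eigenvalues of $A^{1/2}\Sigma A^{1/2}$. If the mean is shifted, then $z^\top Az$ has the law of $\sum_i\sigma_i(g_i+\mu_i)^2$ for some numbers $\mu_i$.

By the Poisson representation of the noncentral chi-squared law, $(g_i+\mu_i)^2$ has the law of $g_i^2$ plus an independent $\chi^2_{2j}$, where $j$ is Poisson with mean $\mu_i^2/2$. Thus a shift adds an independent variable to the honest value of $z^\top Az$. Conditioning on this variable merely changes $m$, so the expectation is at least $\Lambda(\Sigma)$. ∎

## 4 A TRUTHFUL MECHANISM FOR UNKNOWN COST MATRICES

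Under rule (1), an agent with cost $C$ that chooses covariance $\Sigma$ and reports honestly has expected utility $\beta-J_C(\Sigma)$, where
$$J_C(\Sigma)=\Lambda(\Sigma)+\eta r(\Sigma)+\operatorname{tr}(C\Sigma^{-1}).$$
We keep the two-stage format of [12]:

1. **First Stage**
   - The agents report their cost matrices.
   - The centre selects a report of least trace. It lets $\bar C$ be a remaining report of least trace, and sets $b=\operatorname{tr}\bar C$.
2. **Second Stage**
   - Using only $\bar C$, the centre chooses $A$, $\ell$ and $\eta\in(0,b]$. It announces rule (1) with $\beta=\inf_\Sigma J_{\bar C}(\Sigma)$.
   - The selected agent produces and reports its estimate, and is paid once $x_0$ is observed.

### 4.1 Economic Properties of the Mechanism

The main difficulty is to ensure that a cheaper agent does not give up precision in some direction. We first prove two lemmas, and then apply them to two choices of rule. Both choices will satisfy
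$$J_{\bar C}(I)\le2b\qquad\text{and}\qquad\liminf_{\|\Sigma\|\to\infty}\Lambda(\Sigma)>2b.\tag{2}$$

**Lemma 2.** *Assume (2), and let $0\prec C\preceq\bar C$. Then $J_C$ attains its minimum. At any minimiser $\Sigma$, put*
$$S=A^{1/2}\Sigma A^{1/2},\qquad u=g^\top Sg-m(\Sigma),\qquad\psi(\sigma)=\mathbb E\,\ell'(u+\sigma\chi_2^2),$$
*with $\chi^2_2$ independent of $u$. Applying $\psi$ to the eigenvalues of $S$, we have*
$$S^2\psi(S)\preceq A^{1/2}\bar CA^{1/2},\tag{3}$$
$$\mathbb E\,\ell(u)\le2b,\qquad\mathbb E\,\ell'(u)=0,\qquad\mathbb E[u\,\ell'(u)]\le2b.\tag{4}$$

*Proof.* The function $J_C$ is continuous, since $\ell$ is Lipschitz. The set $\{J_C\le2b\}$ contains $I$. On this set $\Sigma$ is bounded by (2), and $\Sigma^{-1}$ is bounded because $C\succ0$. So a minimiser exists, and each term of $J_C$ is at most $2b$ there.

Since $u$ has a density, we may differentiate under the expectation. Optimality of $m=m(\Sigma)$ gives $\mathbb E\ell'(u)=0$.

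With $m$ held fixed, the gradient of $\mathbb E\ell(g^\top Sg-m)$ in $S$ is $\mathbb E[\ell'(u)gg^\top]$. In an eigenbasis of $S$, this matrix is diagonal by symmetry. Weighting the $\chi_1^2$ law by its value gives the $\chi^2_3$ law, so the diagonal entries are $\psi(\sigma_i)$. The gradient is therefore $\psi(S)$.

The cost equals $\operatorname{tr}(A^{1/2}CA^{1/2}S^{-1})$, and $r$ has a positive definite gradient. Hence the first-order condition in $S$ gives
$$\psi(S)\preceq S^{-1}A^{1/2}CA^{1/2}S^{-1}.$$
Multiplying by $S$ on both sides gives (3). Finally,
$$\mathbb E[u\ell'(u)]=\mathbb E[g^\top Sg\ \ell'(u)]=\operatorname{tr}(S\psi(S))\le\operatorname{tr}(C\Sigma^{-1})\le2b.\qquad∎$$

**Lemma 3.** *Suppose that, for every $\bar C$, condition (2) holds and all minimisers in Lemma 2 satisfy $S\preceq A$. Then the mechanism is truthful, and every payment lies between $-\sup\ell$ and $J_{\bar C}(I)$.*

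*Proof.* An agent's report decides only whether it is offered the rule determined by the least of the other reports, $\bar C$. If $C\preceq\bar C$, then $J_C\le J_{\bar C}$, so this offer has nonnegative value. If $C\succeq\bar C$, it has nonpositive value. Reporting $C$ is therefore optimal and individually rational.

The selected agent reports honestly by Lemma 1, and $S\preceq A$ means that $\Theta\succeq I$. Taking $C=\bar C$ shows that $\beta\ge b\ge\eta$. Together with $\beta\le J_{\bar C}(I)$, this gives the bounds on payments. ∎

Our first rule is a bounded version of a penalty on the variance of $z^\top Az$.

**Theorem 1.** *For every $d\ge1$ and $F\ge50$, we have $\rho_d(F)\le\frac32+\frac{18}F$.*

*Proof.* Let $M=Fb/2$ and $\kappa=F/(F-20)$, and define $\omega>0$ by $2M\omega^2=\kappa$. Choose
$$A=\bar C^{1/2},\qquad\ell(u)=M(1-\cos\omega u),\qquad\eta=b/F.$$
Then $\sup\ell=Fb$. Minimising over the phase $m$ gives $\Lambda=M(1-c)$, where
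$$c=\big|\mathbb E\,e^{i\omega g^\top Sg}\big|=\det(I+4\omega^2S^2)^{-1/4}.$$
Thus $\Lambda\le M\omega^2\operatorname{tr}S^2$. At $\Sigma=I$ we have $\operatorname{tr}S^2=b$, so
$$J_{\bar C}(I)\le\Big(1+\frac\kappa2+\frac1F\Big)b\le\Big(\frac32+\frac{18}F\Big)b<2b.$$
Also $\Lambda\to M>2b$ as $\|\Sigma\|\to\infty$, so (2) holds.

Consider a minimiser in Lemma 2. With $m$ fixed, the expected loss is at least $\Lambda$ everywhere and equals it at $S$, so their gradients agree there. Since $I+4\omega^2S^2\preceq c^{-4}I$, we obtain
$$\psi(S)=\kappa c\,S(I+4\omega^2S^2)^{-1}\succeq\kappa c^5S.$$
By (4), $c\ge1-4/F$, and hence $\kappa c^5\ge\kappa(1-20/F)=1$. Now (3) gives $S^3\preceq A^3$.

The Löwner–Heinz inequality states that $0\preceq X\preceq Y$ implies $X^s\preceq Y^s$ for $0\le s\le1$ [1]. Thus $S\preceq A$, and Lemma 3 applies. ∎

Our second rule follows Mirrlees's idea of imposing large fines on rare outcomes [10]. It uses a truncation of Varian's linear-exponential loss [15].

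**Theorem 2.** *For every $d\ge1$ and real $\tau\ge13$, we have $\rho_d(e^{8\tau d})\le1+\ln(10\tau)/\tau$.*

*Proof.* Put $\nu=\tau d$, $\alpha=b/\nu$ and $K=8\nu$. Let $X=3I+2\bar C/\alpha$ and $L(u)=2e^{u/2}-2-u$. Choose
$$A=\big(I+(4X)^{-1}\big)^{-1},\qquad\ell(u)=\alpha\min\{L(u),L(2K)\},\qquad\eta=\frac b{10\tau}.$$
Then $\sup\ell\le2\alpha e^K\le be^{8\tau d}$. Note that $L(u)\ge u^2/4$ for $u\ge0$.

*The payment.* For $q=g^\top Ag$, take $m=2\ln\mathbb Ee^{q/2}=\ln\det(I+4X)$. Then $\mathbb EL(q-m)=m-\mathbb Eq\le m$. By concavity of the logarithm, $m\le d\ln(13+8\tau)\le d\ln(9\tau)$. Since $1/10<\ln(10/9)$,
$$J_{\bar C}(I)\le\big(1+\ln(10\tau)/\tau\big)b<2b.$$
As $\|\Sigma\|\to\infty$, the probability that $g^\top Sg$ lies in an interval of given length tends to zero, uniformly in the interval. So $\Lambda\to\alpha L(2K)>2b$, and (2) holds.

*The effect of truncation.* Consider a minimiser in Lemma 2. Let $u_-<0$ solve $L(u_-)=L(2K)$, and let $\mathcal E$ be the event $u_-<u\le K$. Outside $\mathcal E$ we have $\ell(u)\ge\alpha K$, so (4) gives $\Pr(\mathcal E)\ge3/4$.

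Since $u\ell'(u)\ge0$, (4) also gives $\mathbb E[\ell'(u);u>K]\le\alpha/4$. Now $\mathbb E\ell'(u)=0$, and $\ell'$ vanishes below $u_-$. Hence $\mathbb E[e^{u/2}-1;\mathcal E]\ge-1/4$, and so
$$\mathbb E[e^{u/2};\mathcal E]\ge\tfrac12.$$

Let $H(w)=\mathbb E[\ell(u+w)-\ell(u)]$, which is nonnegative because $m$ is optimal. For $0\le w\le K$, the difference inside the expectation equals $\alpha\big(2e^{u/2}(e^{w/2}-1)-w\big)$ on $\mathcal E$. Elsewhere it is at least $-\alpha w$, since $\ell'\ge-\alpha$. Therefore
$$H(w)\ge\alpha(e^{w/2}-1-w)\qquad(0\le w\le K).$$

*The precision.* Integration by parts gives
$$\sigma^2\psi(\sigma)=\frac14\int_0^\infty H(w)e^{-w/(2\sigma)}\,dw,$$
which is nondecreasing in $\sigma$. We restrict the integral to $[0,K]$, and use $(1-e^{-s})/s\ge1/(1+s)$ and $\int_0^\infty(1+w)e^{-w/2}dw=6$. For $0<\sigma\le1$, this yields
$$\sigma^2\psi(\sigma)\ge\frac\alpha2\left[\Big(\frac1\sigma-1+\frac2K\Big)^{-1}-3\right].\tag{5}$$

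At $\sigma=1$ the right side is $\alpha(4\nu-3)/2>b$. On the other hand, $A\preceq I$ commutes with $\bar C$, so (3) gives $S^2\psi(S)\preceq\bar C\preceq bI$. Thus every eigenvalue of $S$ is below 1, and (5) gives
$$\big(S^{-1}-I+\tfrac2KI\big)^{-1}\preceq X.$$
Finally, $X\preceq3\nu I$, so $\frac2KI\preceq\frac34X^{-1}$. Since inversion reverses the order, $S^{-1}\succeq I+\frac14X^{-1}=A^{-1}$. Lemma 3 completes the proof. ∎

## 5 A LOWER BOUND ON THE CENTRE'S PAYMENT

If all costs and precisions were diagonal, we could apply Theorem 2 to each coordinate and approach the ratio 1 with fines independent of $d$. We now show that this is impossible when the cheap directions are arbitrary.

Let $\varphi(x)=x-\ln(1+x)$. For $y>0$, let $\xi(y)$ be the positive solution of $\varphi(x)=2y$. Define
$$h(x)=\frac{(1+x)\ln(1+x)-x}{x^2}=\int_0^1\frac{1-s}{1+sx}\,ds,$$
which decreases from $1/2$ to $0$ on $(0,\infty)$.

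The idea is that an agent for which a random subspace is free can hold its error there at a chosen length. It can then spend less on the other directions. We show that this makes no range of errors noticeably more likely, except for an exponentially rare one. Repeating the deviation from subspace to subspace forces the centre to concede more and more utility. Averaging over a random alternative is a standard device in lower bounds for hypothesis testing [8].

We use three lemmas. The first compares the laws of the squared error.

**Lemma 4.** *Fix $x,\delta>0$ and $0<a<\lambda<1$ with $a\varphi(x/\lambda)>\varphi(x)$. Let $k\to\infty$ and $n/k\to a$, and put $t=\lambda k/n$. There is $\zeta>0$ such that, for all large $k$, some random variable $Y\ge0$ independent of $\chi_n^2$ satisfies*
$$\mathbb E\,G(Y+t\chi_n^2)\le(1+\delta)\,\mathbb E\,G(\chi_k^2)+e^{-k(\varphi(x)/2+\zeta)}\sup G$$
*for every bounded measurable $G\ge0$.*

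*Proof.* Since $\varphi(x)/x^2$ is decreasing, the hypothesis implies that $v=\lambda^2/a<1$. Choose $w_0$ so that an $\mathcal N(0,1-v)$ variable lies in $[-w_0,w_0]$ with probability $\pi_0>1/(1+\delta)$. Draw $w$ from this law conditioned on that interval, and set
$$Y=y_w=(1-\lambda)k+w\sqrt{2k}.$$

Let $\mathcal L_w(q)$ be the density of $y_w+t\chi^2_n$ divided by that of $\chi_k^2$. We show that $\mathbb E_w\mathcal L_w(q)\le1+\delta$ for $0<q\le(1+x)k$. All limits below are uniform in $|w|\le w_0$.

By Stirling's formula, uniformly for $s$ in any bounded set,
$$\mathcal L_w(k+s\sqrt{2k})\to v^{-1/2}\exp\Big(\frac{s^2}2-\frac{(s-w)^2}{2v}\Big).$$
The limit averages to exactly 1 when $w\sim\mathcal N(0,1-v)$, and so to at most $1/\pi_0$ under the conditioned law. This proves the claim between $q_\pm=k\pm s_0\sqrt{2k}$, for any fixed $s_0$ and large $k$. Since $v<1$, we can choose $s_0$ so that, for large $k$,
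$$\mathcal L_w(q_\pm)<\min\{1,\mathcal L_w(k)\}.\tag{6}$$

For $q\le y_w$ we have $\mathcal L_w(q)=0$. For $q>y_w$, the derivative of $\mathcal L_w$ has the sign of
$$(n-2)q-(k-2)(q-y_w)+(1-1/t)\,q(q-y_w).$$
For large $k$, this quadratic is positive at $y_w$ and has a positive leading coefficient. Thus $\mathcal L_w$ is increasing except on at most one interval. By (6), that interval exists and begins between $q_-$ and $q_+$.

It follows that $\mathcal L_w<1$ to the left of $q_-$, and that on $[q_+,(1+x)k]$ it is largest at an endpoint. At the right endpoint, Stirling's formula gives
$$k^{-1}\ln\mathcal L_w((1+x)k)\to\tfrac12\big(\varphi(x)-a\varphi(x/\lambda)\big)<0.$$
This proves the claim.

Lastly, the Chernoff bound $\Pr(\chi_n^2\ge(1+s)n)\le e^{-n\varphi(s)/2}$ gives
$$\Pr\big(Y+t\chi_n^2>(1+x)k\big)\le e^{-k(a\varphi(x/\lambda)/2-o(1))}.$$
So any positive $\zeta<\frac12(a\varphi(x/\lambda)-\varphi(x))$ will do. ∎

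For the next two lemmas, fix $\gamma>0$ and $\rho\le2$. Suppose that, along some sequence $d\to\infty$, there are truthful mechanisms with fine limit $e^{\gamma d}$ and ratio at most $\rho$. Put $B=\rho d$.

Consider the agent selected when everyone reports $I$, and hold the others' reports at $I$. If its cost satisfies $0\prec C\prec I$, it can obtain positive utility by reporting $I$. It must therefore also be selected when it reports $C$. For all these reports, $b=d$.

Let $\mathcal F$ be the set of loss functions $f=B-P(\cdot\,;\hat\Theta)$ that the agent can obtain through such a cost report and any $\hat\Theta$. For every $C\succeq0$, define
$$D(C)=\inf_{f\in\mathcal F,\ \Theta\succ0,\ \mu}\ \Big[\mathbb Ef(\mu+\Theta^{-1/2}g)+\operatorname{tr}(C\Theta)\Big].$$
For $0\prec C\prec I$, truthfulness implies that $D(C)\le B$, and that the infimum is attained with $\mu=0$ and $\Theta\succeq I$.

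**Lemma 5.** *Every $f\in\mathcal F$ satisfies $0\le f\le d(2+e^{\gamma d})$ almost everywhere. For every orthogonal projection $\Pi$, we have $D(\Pi)\le B$, and the infimum defining $D(\Pi)$ can be approached with $\mu=0$ and $\Theta\succeq I$.*

*Proof.* The upper bound on $f$ is the fine limit. An agent with cost $\epsilon I$, where $0<\epsilon<1$, has utility at most $B$, since its expected payment is at most $B$. As it could choose $f$, the precision $I/\sigma$ and any shift $\mu$,
$$\mathbb Ef(\mu+\sqrt\sigma g)+\epsilon d/\sigma\ge0.$$
Letting $\epsilon\to0$ shows that every such Gaussian average of $f$ is nonnegative. The same then holds for the bounded function $\max\{f,-1\}$. Letting $\sigma\to0$ gives $f\ge0$ almost everywhere.

Next, let $C_\epsilon=(1-2\epsilon)\Pi+\epsilon I$, with $0<\epsilon<1/2$. Because $f\ge0$, the truthful plan of $C_\epsilon$ has value at most $D(C_\epsilon)/(1-2\epsilon)$ when evaluated with cost $\Pi$. This gives $D(\Pi)\le B$. Moreover, $D$ is an infimum of affine functions, so $\limsup_{\epsilon\to0}D(C_\epsilon)\le D(\Pi)$. These plans therefore approach $D(\Pi)$. ∎

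We change each $f$ on a null set so that its bounds hold everywhere. Let $D_k$ be the infimum of $D(\Pi)$ over orthogonal projections of rank $k$. For $0<p\le1$, let
$$\Delta(p)=\liminf_{d\to\infty}D_{\lfloor pd\rfloor}/d,$$
taken along our sequence. By Lemma 5, $0\le\Delta(p)\le\rho$.

**Lemma 6.** *Let $\Gamma(p)=p^2\xi(\gamma/p)$. For $0<p\le1$ and $0<a<1$,*
$$\Delta(p)\ge\Delta(ap)+p\Big(1-\frac{\Gamma(ap)}{\Gamma(p)}\Big).$$

*Proof.* Put $x=\xi(\gamma/p)$ and $x'=\xi(\gamma/(ap))$, so that $a\varphi(x')=\varphi(x)$. Strict convexity of $\varphi$ gives $a<x/x'<1$. Fix $\lambda\in(a,x/x')$ and $\delta>0$. Lemma 4 then applies with $k=\lfloor pd\rfloor$ and $n=\lfloor apd\rfloor$, and supplies $t$ and $Y$.

Let $\Pi$ have rank $k$. By Lemma 5, there are $f\in\mathcal F$ and $\Theta\succeq I$ for which $W=\mathbb Ef(\Theta^{-1/2}g)$ and $T=\operatorname{tr}(\Pi\Theta)$ satisfy
$$W+T\le D(\Pi)+1\le2d+1,\qquad T\ge k.$$

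*The deviation.* The matrix $M=\Theta^{1/2}\Pi\Theta^{1/2}$ has trace $T$ and a $k$-dimensional range $V$. Independently of $Y$, choose a uniformly random $n$-dimensional subspace $V_1\subset V$. Let $V_2$ be its orthogonal complement in $V$, and choose a uniformly random unit vector $e\in V_2$. Write $Q_1,Q_2,Q_3$ for the orthogonal projections onto $V_1,V_2,V^\perp$.

Let $\Pi'$ be the orthogonal projection onto $\Theta^{-1/2}V_1$, which is an $n$-dimensional subspace of the range of $\Pi$. For the cost $\Pi'$, consider the plan that uses the same $f$ and, for $\epsilon>0$,
$$\Theta'=\Theta^{1/2}\big(Q_1/t+Q_2/\epsilon+Q_3\big)\Theta^{1/2},\qquad\mu=\sqrt Y\,\Theta^{-1/2}e.$$
For every realisation of $(V_1,e,Y)$, this plan has value at least $D_n$. We now bound its average value.

*Its cost.* The matrix $M'=\Theta^{1/2}\Pi'\Theta^{1/2}$ has range $V_1$, and $M'\preceq M$. Hence
$$\operatorname{tr}(\Pi'\Theta')=\operatorname{tr}(M'Q_1)/t\le\operatorname{tr}(MQ_1)/t.$$
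The right side has mean $nT/(kt)=n^2T/(\lambda k^2)$.

*Its loss.* With $s$ uniform on the unit sphere of $V$ and independent of $g$, define
$$G(q)=\mathbb Ef\big(\Theta^{-1/2}(\sqrt q\,s+Q_3g)\big).$$
Then $W=\mathbb EG(\chi_k^2)$. Under the deviation, $\Theta^{1/2}z$ has the law of
$$\sqrt t\,Q_1g+\big(\sqrt Ye+\sqrt\epsilon\,Q_2g\big)+Q_3g.$$
After averaging over $(V_1,e,Y)$, its component in $V$ is rotation invariant and independent of $Q_3g$. The squared length of that component is $t\chi_n^2+Y_\epsilon$, where $Y_\epsilon$ is independent of $\chi_n^2$ and tends to $Y$ as $\epsilon\to0$.

The function $y\mapsto\mathbb EG(y+t\chi_n^2)$ is bounded and continuous, because $\chi_n^2$ has a density. So the average loss tends to $\mathbb EG(Y+t\chi_n^2)$ as $\epsilon\to0$. We have $k\varphi(x)/2=\gamma d-O(1)$ and $\sup G\le d(2+e^{\gamma d})$. By Lemma 4, this loss is at most $(1+\delta)W+o(1)$ as $d\to\infty$, uniformly in $\Pi$, $f$ and $\Theta$.

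*The comparison.* For large $d$ we have $n^2/(\lambda k^2)<1$. Using $T\ge k$,
$$\begin{aligned}
D_n&\le(1+\delta)W+\frac{n^2}{\lambda k^2}T+o(1)\\
&\le D(\Pi)+1+\delta(2d+1)-k\Big(1-\frac{n^2}{\lambda k^2}\Big)+o(1).
\end{aligned}$$
Taking the infimum over $\Pi$, dividing by $d$ and passing to lower limits gives
$$\Delta(p)\ge\Delta(ap)+p(1-a^2/\lambda)-2\delta.$$
Now let $\delta\to0$ and $\lambda\to x/x'$, and note that $a^2x'/x=\Gamma(ap)/\Gamma(p)$. ∎

Adding up these gains gives the lower bound.

**Theorem 3.** *For every $\gamma>0$,*
$$\liminf_{d\to\infty}\rho_d(e^{\gamma d})\ \ge\ 1+\int_0^1h\big(\xi(\gamma/p)\big)\,dp.$$

*Proof.* The right side is below 2, so it suffices to prove the bound for every $\rho\le2$ as fixed above.

Fix $p_0\in(0,1)$ and a positive integer $j$, and put $a=p_0^{1/j}$. Summing Lemma 6 over $p=1,a,\dots,a^{j-1}$ gives
$$\rho\ge\Delta(1)\ge\sum_{i=0}^{j-1}a^i\,\frac{\Gamma(a^i)-\Gamma(a^{i+1})}{\Gamma(a^i)}.$$
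Since $\Gamma$ is smooth and positive on $[p_0,1]$, the sum tends to $\int_{p_0}^1p\,\Gamma'(p)/\Gamma(p)\,dp$ as $j\to\infty$.

Write $x=\xi(\gamma/p)$. Differentiating $\varphi(x)=2\gamma/p$ gives $p\,dx/dp=-(1+x)\varphi(x)/x$. Hence
$$\frac{p\,\Gamma'(p)}{\Gamma(p)}=2-\frac{(1+x)\varphi(x)}{x^2}=1+h(x).$$
Letting $p_0\to0$ completes the proof. ∎

Finally, we combine the upper and lower bounds.

**Theorem 4.** *In the model of section 2:*

1. *If $F_d\to\infty$ and $\ln F_d=o(d)$, then $\rho_d(F_d)\to3/2$.*
2. *For every sufficiently small $\varepsilon>0$, there is $d_0$ such that, for all $d\ge d_0$,*
$$\rho_d(F)>1+\varepsilon\quad\text{if }\ \ln F\le\frac d{5\varepsilon}\ln\frac1\varepsilon,$$
$$\rho_d(F)\le1+\varepsilon\quad\text{if }\ \ln F\ge\frac{9d}\varepsilon\ln\frac1\varepsilon.$$

*Proof.* Note that $\rho_d(F)$ is nonincreasing in $F$.

In part 1, the upper bound is Theorem 1. For each $\gamma>0$ we eventually have $F_d\le e^{\gamma d}$, so Theorem 3 applies. As $\gamma\to0$, its integral tends to $1/2$ by dominated convergence.

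In part 2, we use $h(\xi(y))\sim(\ln y)/(2y)$ as $y\to\infty$. Since $\gamma/p\ge\gamma$, the integral in Theorem 3 is asymptotic to
$$\int_0^1\frac{p\ln(\gamma/p)}{2\gamma}\,dp\sim\frac{\ln\gamma}{4\gamma}\qquad(\gamma\to\infty).$$
For $\gamma=(5\varepsilon)^{-1}\ln(1/\varepsilon)$, this is $(5/4+o(1))\varepsilon$ as $\varepsilon\to0$, which proves the first claim. For the second, take $\tau=\frac9{8\varepsilon}\ln\frac1\varepsilon$ in Theorem 2, so that $\ln(10\tau)/\tau=(8/9+o(1))\varepsilon$. ∎

## 6 CONCLUSIONS

We have determined how far the loss from unwanted precision can be reduced for high-dimensional Gaussian estimates with linear, non-crossing costs. A bounded scoring rule holds this loss close to half the Vickrey payment, however large the dimension and however far apart the costs. Among dominant-strategy mechanisms that deterministically select and pay one agent, any fixed improvement on one half requires exponential fines as the dimension grows. For small losses, we identified the exponent up to a constant factor.

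Two questions remain. The first is the exact limiting ratio for fines $e^{\gamma d}$ with $\gamma$ fixed, where our bounds do not coincide. The second is whether the barrier at $3/2$ survives if the centre may select by lottery, fuse several estimates, or rely on a known bound on the ratio between costs. Our lower bound uses a single selected agent whose costs can be arbitrarily small in some directions, and so does not cover these cases.
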